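\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\I}[2]{\mathbb{I}_{#1}^{#2}}
\newcommand{\Xf}{\mathcal{X}^{\mathrm f}}

\begin{document}
\title{Long Cost Horizons Limit the Steady Speed of Safe Tracking MPC with Finite Sensor Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe Model Predictive Flexible trajectory Tracking Control (MPFTC) ends every prediction in a safe set and lets an artificial clock slow down the reference. We show that it can be arbitrarily slower than safety requires, whatever its weights. Consider a double integrator with bounded input, nonnegative speed and sensor range $R$, and a terminal set that keeps the reference within distance $L$ of the vehicle. If the cost horizon has $N\ge2$ samples of length $t_{\mathrm s}$, then every steady speed is at most $2(R+L)/((N+1)t_{\mathrm s})$. This holds for all smooth separable convex stage costs that are strictly convex in the inputs, for every terminal cost, and for every length of the uncosted braking tail. The bound can hold with equality, and its dependence on $L$ is tight within a factor of two. We also treat pure speed tracking with a standstill at step $N$. When no inequality other than the final range constraint is active, the same law holds for controllable single-input linear plants of any order and all positive-definite weights, with a correction given by the plant zeros.
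\end{abstract}

\section{Introduction}\label{sec:intro}
Model Predictive Control (MPC) can keep a vehicle safe in a partly unknown environment by requiring each prediction to stop in space known to be free~\cite{petti}. Batkovic, Falcone, Ali and Zanon~\cite{source} built a general tracking framework on this principle. Their scheme, Model Predictive Flexible trajectory Tracking Control (MPFTC), penalizes the tracking error over $N$ steps and reaches a safe set after $M\ge N$ steps. As in predictive path following~\cite{faulwasser}, the optimizer may retime the reference. They prove recursive feasibility, and they handle a finite sensor range by confining the prediction to it~\cite[Thm.~2, Rem.~5]{source}. Later work validated the scheme on a test vehicle~\cite{experimental} and analyzed dynamically infeasible references~\cite{infeasible}. The second objective of~\cite{source}, to track as closely as safety permits, is not covered by these guarantees while the range constraint is active.

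It is known that a stopping requirement can cost speed. Tordesillas et al.~\cite{faster} observe that the final braking maneuver propagates back to the beginning of a short trajectory. Their planner, and the schemes in~\cite{saccani,soloperto}, therefore compute a performance trajectory and a separate backup trajectory. These works improve the design, but we know of no result showing that the loss persists under every tuning, or giving its size. There are good reasons to expect that it does not persist in MPFTC. Steps $N$ to $M$ are already free of cost, braking can be made cheap, and a terminal cost can reward speed. Moreover, standard MPC performance estimates improve with the horizon~\cite{grune}.

In this paper we prove that none of these measures removes the loss. The contributions are: (a) for the double integrator used in~\cite{source}, a bound of $2(R+L)/(N+1)$ per sample on every steady speed, valid for all separable costs in a class that contains the diagonal quadratic ones, and with arbitrary active constraints; (b) a corresponding bound for single-input linear plants of any order, under speed tracking with $M=N$ and no active inequality other than the final range constraint; and (c) examples showing that the factor $2$ is optimal in both bounds. The reason for (a) is that an optimal prediction which starts by holding its speed must move the vehicle or the reference at half that speed or more, on average, over the \emph{entire} cost horizon. As a consequence, the uncosted tail of~\cite{source} is necessary if one pair of horizons is to serve widely different sensor ranges.

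The sign tracking in our proof of (a) is in the spirit of the theory of monotone cyclic feedback systems~\cite{mallet}, although no result of that theory is used. Result (b) is related to Szeg\H{o}'s theorem on the zeros of orthogonal polynomials~\cite{szego}, as explained in Remark~\ref{rem:szego}.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:limit} and~\ref{sec:general} prove (a) and (b), Section~\ref{sec:examples} contains three examples, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}
We write $\I{a}{b}:=\{a,\dots,b\}$. Closed-loop quantities at time $k$ are written as $s(k)$, and quantities predicted $n$ steps ahead as $s_n$. Time is measured in samples, so a speed is a distance per sample. Dividing it by the sampling time $t_{\mathrm s}$ gives physical units.

\section{Problem Description}\label{sec:problem}
We consider the double integrator of~\cite[Sec.~V-C]{source}, sampled with a zero-order hold. Its position $p$, speed $s$ and acceleration $a$ satisfy
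\begin{equation}\label{eq:plant}
s_{n+1}=s_n+a_n,\qquad p_{n+1}=p_n+\bar s_n,
\end{equation}
where $\bar s_n:=(s_n+s_{n+1})/2$. The known constraints are
\begin{equation}\label{eq:known}
s_n\ge0,\qquad -b\le a_n\le \bar a,
\end{equation}
with $b,\bar a>0$. The reference has nominal speed $\bar v>0$ and position $z=\bar v\tau$. The clock obeys $\tau_{n+1}=\tau_n+1+v_n$, where $v_n$ is a free auxiliary input. We introduce the actual speed of the reference, the lag of the vehicle, and the lag increment:
\begin{equation}\label{eq:ref}
\begin{gathered}
\rho_n:=z_{n+1}-z_n,\qquad y_n:=z_n-p_n,\\
d_n:=y_{n+1}-y_n=\rho_n-\bar s_n .
\end{gathered}
\end{equation}
With sensor range $R$ and cost horizon $N\ge2$, the controller solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min\ &\sum_{n=0}^{N-1}\big[\ell_y(y_n)+\ell_s(s_n)+\ell_a(a_n)+\ell_\rho(\rho_n)\big]\nonumber\\
&\qquad+V^{\mathrm f}(p_N,s_N,y_N)\\
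\text{s.t. }&(p_0,s_0,y_0)=(p(k),s(k),y(k)),\ \eqref{eq:plant}\text{--}\eqref{eq:ref},\\
&p_n-p_0\le R,\quad n\in\I0N,\label{eq:range}\\
&(p_N,s_N,y_N)\in\Xf,
\end{align}
\end{subequations}
and applies $a_0$ and $\rho_0$. We call any local minimizer a \emph{plan}. The terminal cost $V^{\mathrm f}$ and the terminal set $\Xf$ are arbitrary and may depend on $k$. In~\cite{source}, $\Xf$ consists of the states from which a standstill can be reached in $M-N$ further steps while respecting all constraints and staying in a stabilizing set. Every $M\ge N$ is therefore covered. Since $p_n$ is nondecreasing, a static obstacle closer than $R$ can also be included in $\Xf$.

\begin{Assumption}[Stage cost]\label{a:cost}
The functions $\ell_y,\ell_s,\ell_a,\ell_\rho:\mathbb R\to\mathbb R$ are continuously differentiable, $\ell_s$ is convex, $\ell_a$ and $\ell_\rho$ are strictly convex, and $y\,\ell_y'(y)\ge0$ for all $y$.
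\end{Assumption}
All examples in~\cite{source} use diagonal weights. Here these give
\begin{equation}\label{eq:quadratic}
\begin{aligned}
\ell_y&=q_yy^2,&\ell_s&=q_s(s-\bar v)^2,\\
\ell_a&=q_aa^2,&\ell_\rho&=q_\rho(\rho-\bar v)^2,
\end{aligned}
\end{equation}
with positive coefficients, so Assumption~\ref{a:cost} holds. Throughout, a convex lag penalty is understood to have its minimum at zero lag.

\begin{Assumption}[Terminal lag]\label{a:terminal}
There is $L\ge0$ such that $|y|\le L$ for all $(p,s,y)\in\Xf$ and all times $k$.
\end{Assumption}
The stabilizing set in~\cite[Sec.~V-C]{source} bounds a linear combination of the lag and the speed error. Stopping within range bounds the speed by $\sqrt{2bR}$. For that set, Assumption~\ref{a:terminal} thus holds with $L$ independent of $N$ and $M$.

\begin{Definition}[Steady speed]
A trajectory is \emph{steady at speed} $\sigma$ if $a_0=0$ and $\rho_0=s_0=\sigma$. If some plan is steady at speed $\sigma$, then $\sigma$ is a \emph{steady speed} of the controller.
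\end{Definition}
Only the first step is restricted. In particular, any closed-loop motion with constant speed and constant lag takes place at a steady speed.

As a benchmark, suppose that obstacles are static and come into view at the edge of the sensor range. Consider a controller that accelerates to $\sigma$, holds this speed, and brakes once it sees an obstacle. At that moment the obstacle is at least $R-\sigma$ away. Uniform braking over $\lceil\sigma/b\rceil$ samples covers at most $\sigma^2/(2b)+\sigma/2$. This controller is therefore safe for every
\begin{equation}\label{eq:safe}
0\le\sigma\le\sigma_{\mathrm{safe}}:=\sqrt{2bR}-\tfrac32 b .
\end{equation}
If $\bar v\le\sigma_{\mathrm{safe}}$, safety allows exact tracking of a time-shifted reference on an empty road. Our aim is to bound how much of this performance Problem~\eqref{eq:mpc} can deliver.

\section{A Speed Limit for Flexible Tracking}\label{sec:limit}
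We first extract sign rules from the optimality conditions. We then split a plan into phases according to whether the vehicle or the reference is in front, and bound the distance covered by whichever leads. Assumption~\ref{a:cost} is in force throughout this section.

\subsection{Optimality Conditions}
A trajectory of~\eqref{eq:plant}--\eqref{eq:ref} is called \emph{stationary} if, for all $n\in\I1{N-1}$,
\begin{subequations}\label{eq:kkt}
\begin{align}
\ell_\rho'(\rho_n)-\ell_\rho'(\rho_{n-1})&=\ell_y'(y_n),\label{eq:kkt_y}\\
\mu_n-\mu_{n-1}+\nu_n&=F_n,\label{eq:kkt_s}
\end{align}
\end{subequations}
where
\begin{equation*}
F_n:=\ell_s'(s_n)+\tfrac12\ell_\rho'(\rho_{n-1})+\tfrac12\ell_\rho'(\rho_n)+\lambda .
\end{equation*}
Here $\lambda\in\mathbb R$ is a constant, $\nu_n\ge0$ satisfies $\nu_ns_n=0$, and $\mu_n-\ell_a'(a_n)$ lies in the normal cone of $[-b,\bar a]$ at $a_n$ for $n\in\I0{N-1}$.

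\begin{Lemma}\label{lem:signs}
Every plan is stationary. Every stationary trajectory satisfies, for $n\in\I1{N-1}$,
\begin{align}
y_n\le0&\Rightarrow\rho_n\le\rho_{n-1},& y_n\ge0&\Rightarrow\rho_n\ge\rho_{n-1},\label{eq:rule_y}\\
a_n<a_{n-1}&\Rightarrow F_n<0,& a_n>a_{n-1}&\Rightarrow F_n>0.\label{eq:rule_a}
\end{align}
\end{Lemma}
\begin{proof}
Fix the initial and terminal states of a plan. Take $s_n,y_n$, $n\in\I1{N-1}$, as variables, with $a_n=s_{n+1}-s_n$ and $\rho_n=\bar s_n+y_{n+1}-y_n$. The terminal ingredients are now constant. Constraint~\eqref{eq:range} follows from $s_n\ge0$, because $p_N$ is fixed. What remains is~\eqref{eq:known} and the equality $\sum_{n=0}^{N-1}\bar s_n=p_N-p_0$. These constraints are affine, so the Karush--Kuhn--Tucker conditions hold. They are~\eqref{eq:kkt}, with $\lambda$ the multiplier of the equality.

Rule~\eqref{eq:rule_y} follows from~\eqref{eq:kkt_y} and Assumption~\ref{a:cost}, which also gives $\ell_y'(0)=0$. If $a_n>a_{n-1}$, strict convexity of $\ell_a$ gives $\mu_n>\mu_{n-1}$, hence $F_n>0$. If $a_n<a_{n-1}$, then $\mu_n<\mu_{n-1}$. Moreover $2s_n>s_{n-1}+s_{n+1}\ge0$, so $\nu_n=0$ and $F_n<0$.
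\end{proof}

\subsection{Phases of a Stationary Trajectory}
Fix a stationary trajectory. The function $\Theta(x):=\ell_s'(x)+\ell_\rho'(x)+\lambda$ is continuous and strictly increasing. Hence there is $c\in[-\infty,\infty]$ such that $\Theta(x)$ has the sign of $x-c$. Comparing $F_n$ with $\Theta(\rho_n)$ gives
\begin{equation}\label{eq:rule_c}
\begin{aligned}
\rho_n\le\rho_{n-1}\le s_n,\ F_n<0\ &\Rightarrow\ \rho_n<c,\\
\rho_n\ge\rho_{n-1}\ge s_n,\ F_n>0\ &\Rightarrow\ \rho_n>c.
\end{aligned}
\end{equation}
We will also use the identity
\begin{equation}\label{eq:d}
d_n-d_{n-1}=(\rho_n-\rho_{n-1})-\tfrac12(a_{n-1}+a_n).
\end{equation}

\begin{Definition}[Phases]
An index $i\in\I1N$ is of
\begin{align*}
&\text{type A (ahead) if}&& y_i\le0\ \text{ and }\ d_{i-1}\le0\le a_{i-1},\\
&\text{type B (behind) if}&& y_i\ge0\ \text{ and }\ d_{i-1}\ge0\ge a_{i-1}.
\end{align*}
Let $i<N$ be of type A. The \emph{end} $e$ of its phase is the first index after $i$ with $y_e>0$, or $N$ if there is none. Its \emph{turn} $j$ is the first index in $\I i{e-1}$ with $a_j<0$, or $e$ if there is none. For type B, the conditions are $y_e<0$ and $a_j>0$ instead.
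\end{Definition}

\begin{Lemma}\label{lem:phase}
Let $i<N$ be of type A, with turn $j$ and end $e$. Then $s$ is nondecreasing on $\I ij$, and $0>a_j\ge\dots\ge a_{e-1}$ if $j<e$. If $y_e>0$, then $j<e$, the index $e$ is of type B, and
\begin{equation}\label{eq:up}
s_j+s_e<2c .
\end{equation}
Likewise, let $i<N$ be of type B. Then $s$ is nonincreasing on $\I ij$, and $0<a_j\le\dots\le a_{e-1}$ if $j<e$. If $y_e<0$, then $j<e$, the index $e$ is of type A, and
\begin{equation}\label{eq:down}
s_j+s_e>2c .
\end{equation}
\end{Lemma}
\begin{proof}
Let $i$ be of type A. Since $y_n\le0$ on $\I i{e-1}$, rule~\eqref{eq:rule_y} gives
\begin{equation}\label{eq:rho_mono}
\rho_{i-1}\ge\rho_i\ge\dots\ge\rho_{e-1}.
\end{equation}
We have $a_n\ge0$ on $\I{i-1}{j-1}$, so $s$ is nondecreasing on $\I ij$. By~\eqref{eq:d}, $d_n\le0$ on $\I{i-1}{j-1}$. In particular $y_j\le0$. This settles the case $j=e$, in which $y_e>0$ is impossible.

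Let $j<e$. Then $a_j<0\le a_{j-1}$, so $F_j<0$. Suppose that $F_n<0$ and $a_n<0$ for some $n\in\I j{e-2}$. Since $s_{n+1}<s_n$ and $\rho_{n+1}\le\rho_{n-1}$, we get $F_{n+1}\le F_n<0$. Rule~\eqref{eq:rule_a} then gives $a_{n+1}\le a_n<0$. By induction, $0>a_j\ge\dots\ge a_{e-1}$.

Next, $\rho_j\le\rho_{j-1}\le\bar s_{j-1}\le s_j$, so~\eqref{eq:rule_c} gives $\rho_j<c$. Suppose that $y_e>0$. Then $d_{e-1}>0>a_{e-1}$, so $e$ is of type B. Using~\eqref{eq:rho_mono}, then $y_e>y_j$, and then the concavity of $s$ on $\I je$, we obtain
\begin{equation*}
(e-j)\,c>z_e-z_j>p_e-p_j\ge(e-j)\frac{s_j+s_e}{2},
\end{equation*}
which is~\eqref{eq:up}. Rules~\eqref{eq:rule_y}--\eqref{eq:rule_c} are symmetric, and this proof did not use $s\ge0$. The claims for type B follow by reversing all inequalities other than those between indices.
\end{proof}

Let $X_n:=\max\{p_n,z_n\}$ be the leading position. The next lemma is the key step. While the vehicle brakes with a concave speed profile, it averages at least half its peak speed. It can ease off the brake only when the reference is ahead and moves faster than half that speed.

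\begin{Lemma}\label{lem:half}
For a stationary trajectory and $i\in\I1N$,
\begin{align}
X_N-X_i&\ge\tfrac12(N-i)\,s_i&&\text{if $i$ is of type A},\label{eq:halfA}\\
X_N-X_i&\ge\tfrac12(N-i)\,\rho_{i-1}&&\text{if $i$ is of type B}.\label{eq:halfB}
\end{align}
\end{Lemma}
\begin{proof}
Both claims are trivial for $i=N$. We prove~\eqref{eq:halfA} by backward induction on $i$. Let $i<N$ be of type A, with turn $j$ and end $e$, and put $\sigma:=s_i$. Note that $X_i=p_i$.

By Lemma~\ref{lem:phase}, $s\ge\sigma$ on $\I ij$ and $s$ is concave on $\I je$. Let $l\in\I eN$ be the largest index such that $s$ is concave on $\I jl$. Since $s_l\ge0$,
\begin{equation}\label{eq:vehicle_part}
p_l-p_i\ge\sigma(j-i)+\tfrac12s_j(l-j)\ge\tfrac12\sigma(l-i).
\end{equation}
If $l=N$, we are done.

Otherwise $e\le l<N$, so $y_e>0$. Then $j<e$, the index $e$ is of type B, and~\eqref{eq:up} gives
\begin{equation}\label{eq:c_large}
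2c>\sigma+s_e\ge\sigma .
\end{equation}
Concavity gives $a_n<0$ on $\I j{l-1}$. Maximality of $l$ gives $a_l>a_{l-1}$, hence $F_l>0$.

We claim that $y_n>0$ and $d_{n-1}\ge0$ for all $n\in\I el$. This holds for $n=e$. If it holds for some $n<l$, then~\eqref{eq:rule_y} and~\eqref{eq:d} give $d_n\ge d_{n-1}\ge0$, so it holds for $n+1$. Consequently $\rho_l\ge\rho_{l-1}\ge\bar s_{l-1}\ge s_l$. By~\eqref{eq:rule_c} and~\eqref{eq:c_large}, $\rho_l>c>\sigma/2$.

Let $j'$ and $e'$ be the turn and the end of the type B phase that starts at $e$. The claim shows that $l<e'$, and $\rho$ is nondecreasing on $\I l{e'-1}$ by~\eqref{eq:rule_y}. Using $z_l>p_l$ and~\eqref{eq:vehicle_part},
\begin{equation*}
X_{e'}\ge z_{e'}\ge z_l+\tfrac12\sigma(e'-l)\ge X_i+\tfrac12\sigma(e'-i).
\end{equation*}
If $e'=N$, we are done. Otherwise $y_{e'}<0$, so $e'$ is of type A. By~\eqref{eq:down} and~\eqref{eq:c_large},
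\begin{equation*}
s_{j'}+s_{e'}>2c>\sigma+s_e .
\end{equation*}
As $s_{j'}\le s_e$, it follows that $s_{e'}>\sigma$. The induction hypothesis at $e'$ now yields~\eqref{eq:halfA}.

Finally, let $i<N$ be of type B, with end $e$. Then $X_i=z_i$ and $\rho_n\ge\rho_{i-1}\ge\bar s_{i-1}\ge0$ on $\I i{e-1}$. Hence $X_e-X_i\ge\rho_{i-1}(e-i)$, which proves~\eqref{eq:halfB} if $e=N$. If $e<N$, then $e$ is of type A and $s_e\ge\bar s_{e-1}\ge\rho_{e-1}\ge\rho_{i-1}$. Adding~\eqref{eq:halfA} at $e$ completes the proof.
\end{proof}

\subsection{The Speed Limit in Closed Loop}
\begin{Theorem}[Half-Horizon Speed Limit]\label{thm:main}
Suppose that Assumptions~\ref{a:cost} and~\ref{a:terminal} hold. Then every steady speed $\sigma$ of Problem~\eqref{eq:mpc} satisfies
\begin{equation}\label{eq:main}
\sigma\le\sigma_N:=\frac{2(R+L)}{N+1}.
\end{equation}
The same bound holds for every stationary trajectory that is steady at speed $\sigma$ and has $p_N-p_0\le R$ and $y_N\le L$.
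\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:signs}, it suffices to prove the second statement. Since $a_0=d_0=0$, index $1$ is of type A or B, according to the sign of $y_1$. Moreover $s_1=\rho_0=\sigma$ and $X_1\ge p_1=p_0+\sigma$. Lemma~\ref{lem:half} gives
\begin{equation*}
R+L\ge X_N-p_0\ge\sigma+\tfrac12(N-1)\sigma. \qedhere
\end{equation*}
\end{proof}

The bound does not involve the weights, the terminal cost, the horizon $M$, the reference speed or the actuator limits. For fixed $R$ and $L$ it tends to zero as $N$ grows, whereas the benchmark~\eqref{eq:safe} does not change. It also restricts motions that are not exactly steady.

\begin{Corollary}\label{cor:closed}
Suppose that Assumptions~\ref{a:cost} and~\ref{a:terminal} hold, and consider a closed-loop trajectory defined for all $k\ge0$.
\begin{enumerate}
\item[(a)] If $s(k)$ and $y(k)$ converge, then $\lim_k s(k)\le\sigma_N$.
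\item[(b)] Let the cost be~\eqref{eq:quadratic} and let $y(k)$ be bounded. Suppose that, from some time on, all plans have $-b<a_n<\bar a$ and $s_n>0$ for $n\in\I0{N-1}$. Then $\limsup_{k}p(k)/k\le\sigma_N$.
\item[(c)] If $\ell_y\equiv0$, then $s(k)\le\max\{s(0),2R/N\}$ for all $k$. This part does not need Assumption~\ref{a:terminal}.
\end{enumerate}
\end{Corollary}
\begin{proof}
Translate each plan so that $p_0=0$. Then $0\le p_n\le R$ and $0\le s_n\le2R$. By~\eqref{eq:rule_y}, the sequence $z$ is convex at interior indices where $z_n>R$, and concave at those where $z_n<0$. Hence
\begin{equation*}
\min\{0,z_0,z_N\}\le z_n\le\max\{R,z_0,z_N\}.
\end{equation*}
In cases (a) and (b), the translated plans are therefore bounded uniformly in $k$.

(a) Choose a convergent subsequence of plans with a common active set in~\eqref{eq:known}. Conditions~\eqref{eq:kkt} say that the cost gradient lies in a finitely generated cone determined by that active set. This cone is closed, the gradient is continuous, and the constraints remain active in the limit. The limit is thus stationary. It has $a_0=d_0=0$ and $s_0=\lim_ks(k)$, so Theorem~\ref{thm:main} applies.

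(b) From some time $k_0$ on, the plans satisfy~\eqref{eq:kkt} with $\nu_n=0$ and $\mu_n=2q_aa_n$. These equations are affine in the trajectory and $\lambda$, so the trajectories that satisfy them form an affine subspace. Average the plans over $k\in\I{k_0}{K-1}$. Then take a convergent subsequence of these averages along which $p(K)/K$ tends to its upper limit. The limit trajectory is stationary and has $p_N\le R$ and $y_N\le L$. The averages of $a_0$, $d_0$ and $\bar s_0$ telescope, and they tend to $0$, $0$ and $\limsup_kp(k)/k$, respectively. Theorem~\ref{thm:main} applies again.

(c) By~\eqref{eq:kkt_y}, $\rho_n$ is constant along a plan, so $F_n$ equals $\ell_s'(s_n)$ plus a constant. Suppose that $a_0\ge0$. Let $j$ be the first index with $a_j<0$, or $N$ if there is none. The induction in the proof of Lemma~\ref{lem:phase} shows that $s$ is concave on $\I jN$. Hence $R\ge p_N\ge\frac12s_1+\frac12(N-1)s_1$. Each closed-loop step thus either reduces the speed or ends at a speed of at most $2R/N$.
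\end{proof}

\begin{Remark}
These results are consistent with the stability theorem of~\cite{source}, which assumes that the reference satisfies the unknown constraints. In the double integrator example of~\cite{source}, the vehicle stays below the reference speed, and a longer horizon is suggested as the remedy. Theorem~\ref{thm:main} shows that, with a finite sensor range, it matters which horizon is extended: increasing $N$ eventually forces every steady speed toward zero.
\end{Remark}

\section{Speed Tracking for General Linear Plants}\label{sec:general}
We now show that the half-horizon law is not particular to the double integrator or to diagonal weights. As in the vehicle implementation~\cite{experimental}, the position along the path is not penalized, so no clock is needed. Consider
\begin{equation}\label{eq:general}
\xi_{n+1}=A\xi_n+Bu_n,\qquad p_{n+1}=p_n+C\xi_n+Du_n,
\end{equation}
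with $\xi\in\mathbb R^m$, $m\ge1$, and $u\in\mathbb R$. Define
\begin{equation*}
\beta(\zeta)=\sum_{i=0}^m\beta_i\zeta^{m-i}:=\det(\zeta I-A)\big(D+C(\zeta I-A)^{-1}B\big).
\end{equation*}

\begin{Assumption}[Plant]\label{a:plant}
The pair $(A,B)$ is controllable and $\beta(1)\ne0$.
\end{Assumption}
For each $\sigma$ there is then a unique pair $(\xi^\sigma,u^\sigma)$ that keeps $\xi$ constant and advances $p$ by $\sigma$ per sample. For $W\succ0$ and $M=N\ge m+1$, the controller solves
\begin{equation}\label{eq:mpc2}
\begin{aligned}
\min\ &\sum_{n=0}^{N-1}\big\|(\xi_n-\xi^{\bar v},\,u_n-u^{\bar v})\big\|_W^2\\
\text{s.t. }&\eqref{eq:general},\ \ h(\xi_n,u_n)\le0,\quad n\in\I0{N-1},\\
&\xi_N=0,\ \ p_n-p_0\le R,\quad n\in\I0N,
\end{aligned}
\end{equation}
from the current state, where $h$ is continuous. A plan is steady at speed $\sigma$ if $(\xi_0,u_0)=(\xi^\sigma,u^\sigma)$.

\begin{Theorem}[Speed Limit for Linear Plants]\label{thm:general}
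Suppose that Assumption~\ref{a:plant} holds and that a plan of Problem~\eqref{eq:mpc2} is steady at speed $\sigma>0$. Suppose also that all inequality constraints, except possibly $p_N-p_0\le R$, hold strictly along this plan. Then, for every $W\succ0$,
\begin{equation}\label{eq:general_bound}
(N+1+\kappa)\,\sigma\le2R,\qquad\kappa:=m-\frac{2\beta'(1)}{\beta(1)}.
\end{equation}
\end{Theorem}
\begin{proof}
In controller canonical form, $(\xi_n,u_n)$ is an invertible linear image of a window $H_n=(\theta_n,\dots,\theta_{n-m})$ of a scalar sequence $\theta$, and $\xi_n$ corresponds to the last $m$ entries. We scale $\theta$ so that
\begin{equation*}
p_{n+1}-p_n=\frac1{\beta(1)}\sum_{i=0}^m\beta_i\theta_{n-i}.
\end{equation*}
The pair $(\xi^\sigma,u^\sigma)$ then corresponds to the constant window $\sigma\mathbf 1$.

Put $K:=N-m-1$. Trajectories from $\xi_0=\xi^\sigma$ to $\xi_N=0$ correspond to sequences with $\theta_n=\sigma$ for $n<0$ and $\theta_n=0$ for $n>K$. We call these sequences admissible. With $S(\theta):=\sum_{n=0}^K\theta_n$, they satisfy $\sum_{n=0}^{N-1}\theta_{n-i}=S(\theta)+i\sigma$ for $i\in\I0m$. Therefore
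\begin{equation}\label{eq:distance}
p_N-p_0=S(\theta)+\tfrac12(m+\kappa)\sigma .
\end{equation}
Let $\tilde W\succ0$ be the weight in window coordinates, let $\omega:=\mathbf 1^\top\tilde W\mathbf 1>0$, and define
\begin{equation*}
J_c(\theta):=\sum_{n=0}^{N-1}\|H_n-c\mathbf 1\|_{\tilde W}^2 .
\end{equation*}
On admissible sequences, $J_c$ is strictly convex and
\begin{equation}\label{eq:recenter}
J_c(\theta)=J_{c'}(\theta)-2\omega(c-c')S(\theta)+\text{const}.
\end{equation}
The cost in~\eqref{eq:mpc2} is $J_{\bar v}$. By hypothesis, the plan $\theta$ minimizes $J_{\bar v}+\lambda S$ over all admissible sequences for some multiplier $\lambda\ge0$. It is thus the unique minimizer of $J_c$ for $c=\bar v-\lambda/(2\omega)$. Since the plan is steady, $\theta_0=\sigma$. This makes the following two competitors admissible.

The first is the shift $\theta'_n:=\theta_{n+1}$. It differs from $\theta$ because $\sigma>0$, and it replaces one window $\sigma\mathbf 1$ by one zero window. Hence
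\begin{equation*}
0<J_c(\theta')-J_c(\theta)=\omega\big(c^2-(\sigma-c)^2\big),
\end{equation*}
which gives $c>\sigma/2$.

The second is the reflection $\theta''_n:=\sigma-\theta_{K+1-n}$, for which $S(\theta'')=(K+2)\sigma-S(\theta)$. Put $t_n:=\theta_n-\sigma/2$ and
\begin{equation*}
\Gamma(l):=\sum_{n\in\mathbb Z}\big(t_nt_{n+l}-\sigma^2/4\big),
\end{equation*}
a sum with finitely many nonzero terms. For $i,j\in\I0m$ we have $t_{n-i}t_{n-j}=\sigma^2/4$ whenever $n<0$ or $n\ge N$. Therefore
\begin{equation*}
J_{\sigma/2}(\theta)=\sum_{i,j=0}^m\tilde W_{ij}\big(N\sigma^2/4+\Gamma(i-j)\big).
\end{equation*}
The reflection replaces $t_n$ by $-t_{K+1-n}$, which leaves $\Gamma$ unchanged. Thus $J_{\sigma/2}(\theta'')=J_{\sigma/2}(\theta)$, and~\eqref{eq:recenter} gives
\begin{equation*}
0\le J_c(\theta'')-J_c(\theta)=\omega(2c-\sigma)\big(S(\theta)-S(\theta'')\big).
\end{equation*}
It follows that $2S(\theta)\ge(K+2)\sigma$. Inserting this in~\eqref{eq:distance} proves~\eqref{eq:general_bound}.
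\end{proof}

\begin{Remark}\label{rem:szego}
The differences $\theta_{n-1}-\theta_n$, $n\in\I1{K+1}$, of the steady plan solve the normal equations of a positive-definite Toeplitz form. They are thus the coefficients of an orthogonal polynomial on the unit circle. The inequality $2S(\theta)\ge(K+2)\sigma$ can also be deduced from the classical fact that such a polynomial has all its zeros inside the unit disk~\cite[Ch.~XI]{szego}.
\end{Remark}

\section{Examples}\label{sec:examples}
The first two examples show that Theorems~\ref{thm:main} and~\ref{thm:general} are tight. The third draws a consequence for the choice of $N$ and $M$.

\subsection{Double Integrator Braking at the Limit}
Take $M=N$ and $\Xf=\{s=0,\ y=L\}$. This is a set of standstills, and it is invariant when the clock is halted. Any terminal cost that depends only on the tracking error is constant on it, so we omit $V^{\mathrm f}$.

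\begin{Proposition}\label{prop:tight}
Let $j\in\I1{N-1}$, $\sigma=jb<\bar v$ and $R=(1+j/2)\sigma$. In each of the following cases there are positive weights in~\eqref{eq:quadratic} for which $\sigma$ is a steady speed:
\begin{enumerate}
\item[(a)] $j=N-1$ and $L=0$, in which case $\sigma=\sigma_N$;
\item[(b)] $R+L>N\sigma$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $s^\star_0=\sigma$ and $s^\star_n=b\max\{j+1-n,0\}$ for $n\ge1$. With $p_0=0$, this gives $p^\star_N=R$. Set $\rho_0=\sigma$ and generate the reference from~\eqref{eq:kkt_y}. Then $y_N$ is an affine function of $y_0$ with slope at least one, so we can choose $y_0$ such that $y_N=L$. The resulting trajectory is feasible and steady.

Use $s_n,z_n$, $n\in\I1{N-1}$, as variables, with $z_N=p_N+L$. The problem is convex, and the derivatives with respect to $z_n$ vanish by~\eqref{eq:kkt_y}. It remains to check that the cost has a nonnegative derivative in every direction $\delta=s-s^\star$ with $s$ feasible.

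(a) Feasibility implies $s_n\le b(N-n)=s_n^\star$, so $\delta\le0$. The derivative with respect to $s_n$ is $2q_s(s_n^\star-\bar v)$ plus terms independent of $q_s$. It is negative when $q_s$ is large.

(b) Put $\Delta_n:=\sum_{i=1}^n\delta_i$. The range constraint gives $\Delta_{N-1}\le0$. In fact $\Delta_n\le0$ for every $n$. Otherwise, the first $n$ with $\Delta_n>0$ has $\delta_n>0$. Then~\eqref{eq:known} forces $\delta_i\ge0$ for all $i>n$, and so $\Delta_{N-1}>0$.

As $q_y/q_\rho\to0$, we have $\rho_n\to\sigma$ and
\begin{equation*}
y_n\to(R+L-N\sigma)+(n\sigma-p_n^\star)>0 .
\end{equation*}
Fix $q_y$ and $q_\rho$ such that all $y_n>0$ and $\rho_{N-1}<\bar v$. The lag and clock terms contribute
\begin{equation*}
-q_y\sum_{n=1}^{N-1}y_n(\Delta_{n-1}+\Delta_n)+2q_\rho(\rho_{N-1}-\bar v)\Delta_{N-1}
\end{equation*}
to the directional derivative. This is at least $q_y(\min_ny_n)\sum_n|\Delta_n|$. The remaining terms are linear in $\Delta$ and proportional to $q_s$ or $q_a$. They are dominated when these two weights are small.
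\end{proof}

By (a), the constant in~\eqref{eq:main} cannot be reduced. By (b), the term $L$ cannot be dropped: for these speeds and ranges, $R+L\ge(N+1)\sigma/2$ is necessary and $R+L>N\sigma$ is sufficient. A long cost horizon is compatible with a given speed only if the terminal set lets the reference run ahead by a distance that grows linearly with $N$.

\subsection{Chains of Integrators}
Let~\eqref{eq:general} be a chain of $m+1$ integrators sampled with a zero-order hold, without known constraints. Then $\det(\zeta I-A)=(\zeta-1)^m$, and the coefficients $\beta_i=\beta_{m-i}$ are positive~\cite{astrom}. In particular $\kappa=0$.

\begin{Proposition}\label{prop:chain}
Let $N\ge m+1$ and $\bar v,\eta>0$. There are $W\succ0$, $R>0$ and a plan satisfying the hypotheses of Theorem~\ref{thm:general} such that
\begin{equation*}
\frac{2R}{\sigma}\le N+1+\frac{N-m-1}{2m+1}+\eta .
\end{equation*}
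\end{Proposition}
\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:general}. Take the stage cost $(\nabla^m\theta_n)^2+\epsilon\|H_n-\bar v\mathbf 1\|^2$, where $\nabla$ is the backward difference, and set $\sigma=1$ for now. For each prescribed $S$ and each $\epsilon\ge0$, there is a unique minimizing admissible sequence. It is affine in $S$, continuous in $\epsilon$, and independent of $\bar v$. For $\epsilon=0$ it is characterized by agreeing with a polynomial of degree at most $2m$ on $\I{-m}{K+m}$.

Define an admissible sequence by $\theta_0=1$ and, for $i\in\I0K$,
\begin{equation*}
\theta_i-\theta_{i+1}=\binom{i+m}{m}\binom{K-i+m-1}{m-1}\Big/\binom{K+2m}{2m}.
\end{equation*}
By Vandermonde's identity, these positive numbers sum to one and have mean index $K(m+1)/(2m+1)$. The right-hand side is a polynomial in $i$ of degree $2m-1$ that vanishes on $\I{-m}{-1}$ and $\I{K+1}{K+m-1}$. Hence $\theta$ is the minimizer for $\epsilon=0$ and
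\begin{equation*}
S=S_0:=1+K\frac{m+1}{2m+1}.
\end{equation*}

For $\epsilon=0$, the derivative of the minimizer with respect to $S$ is a nonzero polynomial of degree at most $2m$. It vanishes on $\I{-m}{-1}$ and $\I{K+1}{K+m}$, so it does not vanish at $0$. Thus, for small $\epsilon>0$, there is a value $S_\epsilon$ whose minimizer has $\theta_0=1$, and $S_\epsilon\to S_0$. For small $\epsilon$, its entries $\theta_0,\dots,\theta_K$ are positive, so $p_n$ is strictly increasing on $\I0N$.

Set $R=S_\epsilon+m/2$. By~\eqref{eq:distance}, the final range constraint is active and the earlier ones are not. By~\eqref{eq:recenter}, the sequence minimizes $J_c$ for some $c$ independent of $\bar v$. Scale $\theta$, $\sigma$, $R$ and $c$ by a common positive factor so that $c\le\bar v$. The multiplier $2\omega(\bar v-c)$ is then nonnegative, so the sequence is a plan. Finally, $2R/\sigma\to2S_0+m=N+1+K/(2m+1)$ as $\epsilon\to0$.
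\end{proof}
Letting $m$ grow shows that the factor $2$ in~\eqref{eq:general_bound} is the best possible over the class of plants considered.

\subsection{Choosing the Two Horizons}
Consider the double integrator with $t_{\mathrm s}=0.05$\,s, a braking limit of $8\,\mathrm{m/s^2}$, $R=8$\,m and $L=2$\,m. By~\eqref{eq:safe}, a reference speed of $10$\,m/s can be tracked safely. By Theorem~\ref{thm:main}, no steady speed exceeds $4$\,m/s if $N=99$, or $2$\,m/s if $N=199$.

A short horizon has its own limit, since a steady plan that stops by step $M$ requires $\sigma\le b(M-1)$. Multiplying this inequality by~\eqref{eq:main} gives the following result.

\begin{Corollary}[Necessity of the Uncosted Tail]\label{cor:tail}
Consider two instances of Problem~\eqref{eq:mpc} with ranges $R_1$ and $R_2$. Suppose that they share $b$ and $N$, that both require a standstill by step $M$, and that the first satisfies Assumptions~\ref{a:cost} and~\ref{a:terminal}. Their costs and terminal sets may differ. If they have steady speeds $\sigma_i\ge\alpha\sqrt{2bR_i}$, $i=1,2$, for some $\alpha>0$, then
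\begin{equation*}
\frac{M-1}{N+1}\ge\alpha^2\,\frac{\sqrt{R_1R_2}}{R_1+L}.
\end{equation*}
\end{Corollary}
For $L\le R_1$, the ratio $M/N$ must thus grow at least in proportion to $\sqrt{R_2/R_1}$, even if the weights are scheduled on the range. With $R_1=8$\,m, $R_2=200$\,m, $L=2$\,m and $\alpha=0.9$, more than two thirds of the prediction must carry no cost.

\section{Conclusions}\label{sec:conclusions}
For a double integrator with finite sensor range, bounded terminal lag and separable stage cost, the steady speed of safe MPFTC obeys a sharp bound that is inversely proportional to the cost horizon. No choice of weights, terminal cost or tail length avoids it. The safety guarantee of~\cite{source} therefore cannot be complemented by a guarantee of tracking within a fixed fraction of the safe speed that is uniform in $N$. The same law governs speed tracking for single-input linear plants of any order, when $M=N$ and no inequality other than the final range constraint is active.

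Two cases remain open. When the lag is penalized, we have not bounded the average speed of closed-loop motions that keep oscillating under active known constraints or nonquadratic costs. We have also not treated plants of higher order in the presence of a clock or an uncosted tail.

\end{document}
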